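# Matrix rank-one decomposition for arbitrarily many matrices and its theoretical implications

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive semidefinite matrix can be split into rank-one terms having equal inner products with one real, two complex or four quaternion Hermitian matrices, and these numbers cannot be raised. We show that any number $m$ of matrices can be handled, without assumptions on the data, by setting aside a remainder whose rank is bounded in terms of $m$ alone. Rank $O(m\log^3 m)$ suffices for a decomposition of minimal length, which is optimal up to the logarithms. When the length is unrestricted, the optimal rank is asymptotically $m$, $m/2$ and $m/4$ in the three domains. We derive consequences for the joint numerical range, the $\mathcal S$-procedure and quadratically constrained quadratic programming (QCQP).

## 1 Introduction

Semidefinite relaxation is a standard tool in quadratic optimization, control and signal processing. Its analysis often requires turning a positive semidefinite matrix into vectors that satisfy the same quadratic constraints. A rank-one decomposition with the *equal inner product property* does this: each given matrix has the same inner product with every term. Such decompositions lead to exact relaxations, convexity theorems for numerical ranges and lossless $\mathcal S$-procedures [9, 10, 17, 19].

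Sturm and Zhang [19] obtained the decomposition for *one* real matrix, Huang and Zhang [10] for *two* complex matrices, and He, Jiang and Zhu [9] for *four* quaternion matrices. If two terms are exempted, one more matrix can be treated in the real and complex domains, by results of Ai, Huang and Zhang [1] and Damm and Faßbender [5]. The latter authors present their work as a first step towards larger families. For a general number $m$ of matrices, the results known to us equalize only a small fraction of the terms. For example, the scalar compressions of Li and Poon [13] give about $r/(m+1)^2$ terms for a matrix of rank $r$.

We prove that all but a bounded number of terms can be equalized, however large $r$ is. Let $\beta=1,2,4$ in the real, complex and quaternion domains.

- All but $O(m\log^3 m)$ of the $r$ terms can be given exactly equal inner products (Theorem 1).
- If more terms are allowed, a remainder of rank less than $m/\beta$ suffices (Theorem 2). Thus each unit of rank accommodates four more quaternion matrices.
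- In either form, rank at least $m/\beta-3\sqrt m$ is sometimes necessary (Theorem 3).

We do not know whether the logarithms in the first statement can be removed.

Section 2 collects notation and tools. Section 3 proves the decomposition of minimal length, and Section 4 treats the optimal rank of the remainder. Sections 5, 6 and 7 give the implications for the joint numerical range, the $\mathcal S$-procedure and QCQP.

## 2 Preliminaries

### 2.1 Hermitian and Positive Semidefinite Matrices

Let $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$ and $\beta=\dim_{\mathbb R}\mathbb F$. Scalars act on the right; see [18] for quaternion linear algebra. We write $\mathcal H^n$ for the Hermitian matrices over $\mathbb F$, $\mathcal S^n$ for the real symmetric matrices, and $A\bullet B=\operatorname{Re}\operatorname{tr}A^HB$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Throughout, $\ell=\log(2m)$, and constants in $O(\cdot)$ are absolute.

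If $X\succeq0$ has rank $r\ge1$, write $X=VV^H$ with $V\in\mathbb F^{n\times r}$. A decomposition of $I_r$ for the matrices $V^HA_kV$ gives one of $X$ for the $A_k$, with the same ranks and inner products. So in existence proofs we may assume $X=I_r$.

### 2.2 The Load of a Matrix Space

Let $\mathcal A\subseteq\mathcal S^s$ be a subspace with orthonormal basis $A_1,\dots,A_m$. A *zero* of $\mathcal A$ is a vector $x$ with $x^\top Ax=0$ for all $A\in\mathcal A$. We call
$$\eta(\mathcal A)=\Big\|\sum_kA_k^2\Big\|$$
the *load* of $\mathcal A$. Barvinok and Rudelson [3] showed that a traceless space of load at most $c/m$ has a nontrivial zero. We shall need well-distributed zeros at much larger loads.

The sum $\sum_kA_k^2$ is unchanged by orthogonal changes of basis and has trace $m$. Hence $s\ge m/\eta(\mathcal A)$, and passing to a subspace does not increase the load. For an arbitrary basis $B_k$ whose Gram matrix is at least $a^2I$, diagonalizing the Gram matrix gives
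$$\eta(\mathcal A)\le a^{-2}\Big\|\sum_kB_k^2\Big\|.\tag{1}$$
In particular, if $\|W^\top AW\|_F\ge a\|A\|_F$ on $\mathcal A$, then
$$\eta(W^\top\mathcal AW)\le a^{-2}\|W\|^4\eta(\mathcal A).\tag{2}$$

### 2.3 Random Vectors and Matrices

Let $g,g'$ be independent standard Gaussian vectors. We use the following standard facts.

**(G1)** If $\xi$ is centered Gaussian with covariance at most $a^2I$ and $\varphi$ is a seminorm, then $\mathbb E\varphi(\xi)\le a\,\mathbb E\varphi(g)$.

**(G2)** If $F$ is a vector-valued symmetric bilinear map and $\varphi$ is sublinear, then
$$\mathbb E\varphi\big(F(g,g)-\mathbb EF(g,g)\big)\le2\,\mathbb E\varphi\big(F(g,g')\big).$$
This follows from Jensen's inequality and $F(g,g)-F(g',g')=F(g+g',g-g')$.

**(G3)** Suppose $\|\sum B_iB_i^\top\|\le v$, $\|\sum B_i^\top B_i\|\le v$ and $\sum\|B_i\|_F^2\le Nv$, where $N\ge2$. Then $\mathbb E\|\sum g_iB_i\|=O(\sqrt{v\log N})$. This is the noncommutative Khintchine inequality [15] with Schatten exponent $2\lceil\log N\rceil$.

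**(G4)** If the increments of one centered Gaussian process have variances no larger than those of another, then its expected supremum is no larger (Sudakov–Fernique [21]).

**(G5)** Let $Z_i$ be independent $N\times N$ matrices with $0\preceq Z_i\preceq\delta I$. Then $\mathbb E\|\sum Z_i\|\le2\|\sum\mathbb EZ_i\|+\delta\log N$ [20, Theorem 5.1.1].

## 3 The Rank-One Decomposition Method for Many Matrices

For $m\le\beta$, the theorems of [19, 10, 9] give
$$X=\sum_{i=1}^rx_ix_i^H,\qquad x_i^HA_kx_i=\frac{A_k\bullet X}{r}.$$
This fails for $m=\beta+1$: take $X=I_2$ and a basis of the traceless matrices in $\mathcal H^2$. How much of $X$ must be given up to restore the equalities? Our main result bounds this amount independently of $r$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $A_1,\dots,A_m\in\mathcal H^n$, and let $X\succeq0$ have rank $r\ge1$. Then for some $d<r$ with $d\le Cm\log^3(2m)$ there is a decomposition*
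$$X=\sum_{i=1}^{r-d}x_ix_i^H+R,\qquad R\succeq0,\quad\operatorname{rank}R=d,$$
*such that*
$$x_i^HA_kx_i=\frac{A_k\bullet(X-R)}{r-d}\qquad\text{for all }i,k.$$

No decomposition with a remainder of rank $d$ can have fewer terms. The proof has four steps. We first discard a few dimensions to make the load small. We then construct a random zero, use it to select one with a prescribed additional property, and extract zeros one by one while keeping the load small.

### Step 1: reduce the load

The scaling below is in the spirit of Forster [7] and of Eldan, Nazarov and Peres [6]. The constraint $Y\preceq I$ confines it to a small subspace.

**Lemma 1.** *Let $0<\delta\le10^{-3}/\log(m+1)$ and $r\ge2000(m+1)/\delta$. Let $\mathcal L\subseteq\mathcal S^r$ have dimension $m+1$, with every nonzero element of rank greater than $r/2$. Then there is a subspace $T\subseteq\mathbb R^r$ of codimension at most $(m+1)/\delta$ such that compression to $T$ is injective on $\mathcal L$ and its image has load at most $16\delta$.*

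*Proof.* Fix a basis $A_0,\dots,A_m$ of $\mathcal L$. For $0\prec Y\preceq I$ put
$$f(Y)=2\delta\log\det Y-\log\det\big(\operatorname{tr}A_kYA_lY\big)_{k,l}.$$

We first check that $f$ attains its maximum. Let $y_1\ge\dots\ge y_r$ be the eigenvalues of $Y$ and $j=\lceil3r/4\rceil$. By the rank assumption, no nonzero $A\in\mathcal L$ compresses to zero on a subspace of dimension $j$. Compactness gives $\kappa>0$, independent of $Y$, with $\|Y^{1/2}AY^{1/2}\|_F\ge\kappa y_j\|A\|_F$ on $\mathcal L$. Since $\delta(r-j)\ge m+1$,
$$f(Y)\le2\delta\log y_r+2\big(\delta(r-j)-m-1\big)\log y_j+\text{const}\le2\delta\log y_r+\text{const}.$$
So a maximizer $Y$ exists.

Let $B_0,\dots,B_m$ be an orthonormal basis of $\mathcal B=Y^{1/2}\mathcal LY^{1/2}$. Put $M=\sum B_k^2$ and $E=\operatorname{range}(I-Y)$. The derivative of $f$ at $t=0$ along $Y^{1/2}(I+tH)Y^{1/2}$ is $2H\bullet(\delta I-M)$. The direction $H=-vv^\top$ is always feasible, so $M\preceq\delta I$. The direction $H=vv^\top$ is feasible for $v\in E$, so $v^\top Mv\ge\delta|v|^2$ on $E$. As $\operatorname{tr}M=m+1$, we get $D:=\dim E\le(m+1)/\delta$.

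It remains to realize this scaling by a compression. For an orthonormal basis $(e_i)$ of $E^\perp$, let $\Gamma_i=(\langle B_ke_i,B_le_i\rangle)_{k,l}$. Then $0\preceq\Gamma_i\preceq\delta I$ and $\sum\Gamma_i\preceq I$. Keep each index independently with probability $10^{-3}$. By (G5) and Markov's inequality, the kept $\Gamma_i$ sum to at most $I/100$ with probability at least $0.7$. The number kept is binomial with mean at least $D$, so it is at least $D$ with probability at least $1/2$. Hence there is a $D$-dimensional $S\subseteq E^\perp$ whose orthogonal projection $P_S$ satisfies
$$\|BP_S\|_F\le\|B\|_F/10\qquad(B\in\mathcal B).$$

Let $U$ be a partial isometry from $E$ onto $S$, and let $W$ be the restriction of $I+U(I-Y)^{1/2}$ to $S^\perp$. Since $Y$ is the identity on $S$, the map $Y^{1/2}W$ is an isometry. Let $T$ be its range. The compression of $\mathcal L$ to $T$ is then $W^\top\mathcal BW$. We have $\|W\|^2\le2$, and expanding the product gives
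$$\|W^\top BW\|_F\ge\|B\|_F-5\|BP_S\|_F\ge\tfrac12\|B\|_F.$$
Now apply (2). ∎

### Step 2: construct a nearly isotropic zero

We correct a Gaussian vector by random steps orthogonal to the gradients of the constraints. Steps of this kind are used by Lovett and Meka [14] and by Klartag [12]. Here their covariances are chosen to cancel the current error.

**Lemma 2.** *There is an absolute constant $c_1\in(0,1]$ such that the following holds. If $\mathcal A\subseteq\mathcal S^s$ is an $m$-dimensional traceless space with $\eta(\mathcal A)\le c_1/\ell^2$, then it has a random zero $x$ with $\|\mathbb Exx^\top-I\|\le1/4$. Moreover, whenever $x\ne0$,*
$$|x|^2\ge s/4\qquad\text{and}\qquad|Ax|\le2\|A\|_F\quad(A\in\mathcal A).$$

*Proof.* Put $\eta=c_1/\ell^2$. In this proof, $o(1)$ denotes a quantity tending to zero with $c_1$, uniformly in all the data. Take an orthonormal basis $A_k$ and write
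$$M=\sum A_k^2,\qquad A(\lambda)=\sum\lambda_kA_k,\qquad J(x)=[A_1x,\dots,A_mx].$$
Let $q(Y)=(A_k\bullet Y)_k$ and $q(x)=q(xx^\top)$. Define a norm on $\mathbb R^m$ by
$$\|y\|_{\mathcal A}=\min\{\|Y\|:Y\in\mathcal S^s,\ q(Y)=y\}=\max\{\lambda^\top y:\|A(\lambda)\|_1\le1\}.$$
Since $q(A(y))=y$, (G3) gives, for a standard Gaussian $\gamma\in\mathbb R^m$,
$$w:=\mathbb E\|\gamma\|_{\mathcal A}\le\mathbb E\|A(\gamma)\|=O\big(\sqrt{\eta\log(m/\eta)}\big)=o(1).$$

*Three estimates.* For the coordinate vectors $e_i$ we have $\sum J(e_i)^\top J(e_i)=I$ and $\sum J(e_i)J(e_i)^\top=M$. Thus $\mathbb E\|J(g)\|=O(\sqrt\ell)$ by (G3).

Let $L(x)$ be the linear map $\lambda\mapsto J(x)^\top A(\lambda)$, with the Frobenius norm on its target. Then
$$\sum_i\|L(e_i)\lambda\|_F^2=\operatorname{tr}MA(\lambda)^2\le\eta|\lambda|^2.$$
For a matrix $Z$ with rows $z_k^\top$,
$$\sum_i|L(e_i)^\top Z|^2=\sum_l\Big|\sum_kA_kA_lz_k\Big|^2\le\eta\sum_{k,l}|A_lz_k|^2\le\eta^2\|Z\|_F^2.$$
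Hence $\mathbb E\|L(g)\|=O(\sqrt{\eta\ell})$. Conditionally on $g$, the Gaussian matrix $J(g)^\top J(g')$ satisfies (G3) with $v=\max\{\eta\|J(g)\|^2,\|L(g)\|^2\}$ and $N=2m$. Therefore
$$\mathbb E\|J(g)^\top J(g')\|=O(\ell\sqrt\eta)=o(1).$$

Let $W$ be any $s\times s$ matrix with $\|W\|\le2$. By (G2) and (G1),
$$\mathbb E\big\|J(Wg)^\top J(Wg)-\mathbb EJ(Wg)^\top J(Wg)\big\|=o(1).\tag{3}$$
The inner expectation is at most $4I$, and equals $I$ when $W=I$. In particular, $\mathbb E\|J(Wg)\|^2\le5$ for small $c_1$. A second use of (G2) and (G1) gives
$$\mathbb E\|q(Wg)-q(WW^\top)\|_{\mathcal A}\le4w\,\mathbb E\|J(Wg)\|=o(1).\tag{4}$$

For the third estimate, put $|A|=(A^2)^{1/2}$ and
$$\varphi(Z)=\max\{|A|\bullet Z:A\in\mathcal A,\ \|A\|_1\le1\}.$$
We have $\||A|-|B|\|_F\le\|A-B\|_F$ and $\|J(g)J(g')^\top\|_F\le\sqrt\eta\,\|J(g)\|\,|g'|$. So (G2), followed by (G4) conditionally on $g$, yields
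$$\mathbb E\varphi\big(J(g)J(g)^\top\big)\le\varphi(M)+2\sqrt\eta\,w\,\mathbb E\|J(g)\|=o(1).\tag{5}$$
By Cauchy–Schwarz, $\|J(g)^\top A\|_1\le\varphi(J(g)J(g)^\top)^{1/2}\|A\|_1$ for all $A\in\mathcal A$.

*The iteration.* Put $\sigma=10^{-4}$ and $\sigma_t=2^{-t}\sigma$. By (3)–(5) and $q(I)=0$, the following event $\mathcal E$ has probability $1-o(1)$:

- the singular values of $J(g)$ lie in $[3/4,5/4]$;
- $\|J(g)^\top A\|_1\le\|A\|_1/400$ for all $A\in\mathcal A$;
- $\|q(g)\|_{\mathcal A}\le\sigma^2/2$.

On $\mathcal E$, we start from $x_0=g$ and maintain
$$\|q(x_t)\|_{\mathcal A}\le\sigma_t^2/2,\qquad\|J(x_t-g)\|\le10\sum_{j<t}\sigma_j\le1/400.\tag{6}$$
Under (6), the singular values of $J(x_t)$ lie in $[1/2,2]$. The projection $\Pi$ onto its column space therefore satisfies
$$\|\Pi A\|_1\le2\|J(x_t)^\top A\|_1\le\|A\|_1/100\qquad(A\in\mathcal A).$$

By (6), there is $Y$ with $\|Y-I\|\le1/2$ and $q(Y)=-q(x_t)/\sigma_t^2$. Take the one of least Frobenius norm, and set $W=(I-\Pi)Y^{1/2}$. Since $\|A-(I-\Pi)A(I-\Pi)\|_1\le2\|\Pi A\|_1$, duality gives
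$$\|q(WW^\top)-q(Y)\|_{\mathcal A}\le3/100.$$
Draw a fresh Gaussian $g_t$ conditioned on
$$\|J(Wg_t)\|\le10,\qquad\|q(Wg_t)-q(WW^\top)\|_{\mathcal A}\le1/20.$$
By (3) and (4), this event has probability at least $1/2$. Put $x_{t+1}=x_t+\sigma_tWg_t$. As $J(x_t)^\top W=0$, the cross terms vanish and
$$q(x_{t+1})=\sigma_t^2\big(q(Wg_t)-q(Y)\big).$$
This has norm at most $0.08\sigma_t^2\le\sigma_{t+1}^2/2$, so (6) persists.

*The limit.* For a unit vector $v$, the second moment of $\langle Wg_t,v\rangle$ given the past is at most $2\|W\|^2\le3$. Thus $x_t$ converges almost surely on $\mathcal E$ to a zero $x_\infty$ with $\|J(x_\infty)\|\le2$ and
$$\mathbb E\big[\langle x_\infty-g,v\rangle^2\mathbf 1_{\mathcal E}\big]\le16\sigma^2.$$
Let $x=x_\infty$ if $\mathcal E$ holds, $|g|\ge0.9\sqrt s$ and $|x_\infty-g|\le0.4\sqrt s$. Otherwise let $x=0$. Since $s\ge m/\eta$, the second case has probability at most $100\sigma^2+o(1)\le10^{-5}$ for small $c_1$. Consequently
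$$\mathbb E\langle x-g,v\rangle^2\le16\sigma^2+\sqrt{3\cdot10^{-5}}<0.01.$$
It follows that $0.81\le\mathbb E\langle x,v\rangle^2\le1.21$, which finishes the proof. ∎

### Step 3: select a zero

From now on, $\eta_*=c_1/(9\ell^2)$.

**Lemma 3.** *Let $\mathcal A\subseteq\mathcal S^s$ be an $m$-dimensional traceless space with $\eta(\mathcal A)\le\eta_*$. For every $Q\in\mathcal S^s$ there is a unit zero $u$ with $u^\top Qu\le\operatorname{tr}Q/s$ and*
$$|Au|^2\le144\|A\|_F^2/s\qquad(A\in\mathcal A).\tag{7}$$

*Proof.* Subtracting a multiple of $I$ and then an element of $\mathcal A$, we may assume that $\operatorname{tr}Q=0$ and that $Q$ has least trace norm in $Q+\mathcal A$. Duality gives a symmetric $Z\perp\mathcal A$ with $\|Z\|\le1$ and $Z\bullet Q=\|Q\|_1$.

Put $Y=I-Z/2$. The space $Y^{1/2}\mathcal AY^{1/2}$ is traceless and has load at most $9\eta_*$ by (2). Let $x'$ be its random zero from Lemma 2. Then $x=Y^{1/2}x'$ is a zero of $\mathcal A$, and
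$$\mathbb Ex^\top Qx\le Q\bullet Y+\tfrac32\cdot\tfrac14\|Q\|_1=-\tfrac18\|Q\|_1\le0.$$
So some nonzero realization has $x^\top Qx\le0$. It satisfies $|x|^2\ge s/8$ and $|Ax|^2\le18\|A\|_F^2$. Take $u=x/|x|$. ∎

### Step 4: extract orthonormal zeros

We choose the zeros by averaging the change of a potential, as in the greedy method of [4].

**Lemma 4.** *An $m$-dimensional traceless space $\mathcal A\subseteq\mathcal S^{n}$ of load at most $\eta_0:=\eta_*/15$ has at least $n-O(m\ell^3)$ orthonormal zeros.*

*Proof.* Start from an orthonormal basis $A_k$. When the current dimension is $s$, we choose a unit zero $u$, put $P=I-uu^\top$, and pass to the matrices
$$A_k'=\sqrt{\tfrac{s}{s-2}}\;PA_kP\quad\text{on }u^\perp.$$
They are again traceless. The successive vectors $u$ are orthonormal zeros of the original space.

Let $G=(A_k\bullet A_l)$, $M=\sum A_k^2$ and $p=\lceil\log(2m/\eta_0)\rceil$. Note that $p\ge2$ and $p=O(\ell)$. Define $\mu\ge\eta_0$ and the potential $\Psi$ by
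$$\mu^{p-1}=\eta_0^{p-1}+\frac{\operatorname{tr}M^p}{2m},\qquad\Psi=\log\frac\mu{\eta_0}+4\|G-I\|_F^2.$$
Initially $\Psi\le1/2$. As long as $\Psi\le1$, we have $I/2\preceq G\preceq3I/2$ and
$$\|M\|^p\le2m(e\eta_0)^{p-1}\le(e^2\eta_0)^p.$$
By (1) the current load is then at most $2e^2\eta_0\le\eta_*$, so Lemma 3 applies.

Let $s_0=\lceil C_0pm/\eta_0\rceil$, with $C_0$ a large absolute constant. We claim that if $\Psi\le1$ and $s>s_0$, there is $Q\in\mathcal S^s$ such that every unit zero $u$ satisfying (7) obeys
$$\Psi'-\Psi\le u^\top Qu,\qquad\text{where}\quad\frac{\operatorname{tr}Q}s\le O\Big(\frac{pm}{\eta_0s^2}\Big).\tag{8}$$
Below, "mean" refers to the uniform measure on the whole unit sphere, on which constants are also quadratic forms.

*The Gram matrix.* Let $J=[A_1u,\dots,A_mu]$. Since $u$ is a zero, $J^\top u=0$ and
$$G'-G=\frac2{s-2}\big(G-sJ^\top J\big).$$
The right side is quadratic in $u$ with mean zero. Under (7), its squared Frobenius norm is $O(m/s^2)$. So the change in $\|G-I\|_F^2$ is bounded by a quadratic form of mean $O(m/s^2)$.

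*The matrix $M$.* We have $M'=\frac s{s-2}P(M-JJ^\top)P$. Using $J^\top u=0$,
$$\operatorname{tr}M'^p=\Big(\frac s{s-2}\Big)^p\operatorname{tr}\big(M-JJ^\top-Muu^\top\big)^p.$$
Put $v=M^{1/2}u$ and, for $b\ge0$,
$$\nu_b=\operatorname{tr}J^\top M^bJ+v^\top M^bv.$$
This is a quadratic form in $u$ with mean $2\operatorname{tr}M^{b+1}/s$. For fixed $u$, the $\nu_b$ are the moments of a positive measure on $[0,\infty)$. By (7), $\nu_0\le432m/s$.

Expand the $p$-th power. The words with exactly one factor other than $M$ contribute $-p\nu_{p-1}$. There are at most $(2p)^j$ words with $j\ge2$ such factors. If $u^\top$ is followed cyclically by $J$ in such a word, its trace vanishes. Otherwise every $u^\top$ can absorb a factor $M^{1/2}$ from its right, and the trace becomes
$$\pm\operatorname{tr}\prod_{i=1}^jZ_i^\top M^{b_i}Z_{i+1},\qquad Z_i\in\{J,v\},\quad Z_{j+1}=Z_1,\quad b_i\ge0,\quad\sum b_i=p-j.$$
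By Cauchy–Schwarz its absolute value is at most $\prod_i\nu_{b_i}$. By Hölder's inequality this is at most $\nu_0^{j-1}\nu_{p-j}$. Hence $\operatorname{tr}M'^p\le F(u)$ for the quadratic form
$$F(u)=\Big(\frac s{s-2}\Big)^p\Big[\operatorname{tr}M^p-p\nu_{p-1}+\sum_{j=2}^p(2p)^j\Big(\frac{432m}s\Big)^{j-1}\nu_{p-j}\Big].$$

Since $1-2p/s\le(1-2/s)^p$, the first two terms contribute at most $\operatorname{tr}M^p$ to the mean of $F$. Since $\operatorname{tr}M\le2m$, Hölder's inequality gives $\operatorname{tr}M^{b+1}\le2m\mu^b$ for $0\le b\le p-1$. The means of the remaining terms are thus dominated by a geometric series of ratio $864pm/(s\mu)\le1/2$. So the mean of $F$ is at most
$$\operatorname{tr}M^p+2m\mu^{p-1}\cdot O\Big(\frac{p^2m}{\eta_0s^2}\Big).$$
Finally, $\log t\le t-1$ gives
$$\log\frac{\mu'}\mu\le\frac{F(u)-\operatorname{tr}M^p}{2m(p-1)\mu^{p-1}}.$$
This proves (8).

At each stage, apply Lemma 3 to this $Q$. The total increase of $\Psi$ over all $s>s_0$ is $O(pm/(\eta_0s_0))$, which is at most $1/2$ for large $C_0$. The process therefore continues until the dimension is at most $s_0=O(m\ell^3)$. ∎

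*Proof of Theorem 1.* Assume $X=I_r$. We need $r-O(m\ell^3)$ orthonormal vectors on which each form is constant. We look for real vectors, so we may replace $A_k$ by its real part, which is symmetric.

Put $\delta=\eta_0/16$, which is admissible in Lemma 1. If $r<2000(m+1)/\delta=O(m\ell^2)$, a single vector suffices. Otherwise let $\mathcal L=\operatorname{span}(I,A_1,\dots,A_m)$. Matrices of rank at most $r/2$ have codimension at least $r^2/8>m$ in $\mathcal S^r$. Hence $\mathcal L$ satisfies the hypotheses of Lemma 1 for a dense set of tuples $(A_k)$. The existence of a given number of orthonormal vectors with equal values is a closed condition, so it suffices to treat these tuples.

Take $T$ from Lemma 1. The compression of $\mathcal L$ to $T$ is $\mathbb RI\oplus\mathcal A$, where $\mathcal A$ is traceless, has dimension $m$, and has load at most $\eta_0$. Each $A_k$ takes a single value on the unit zeros of $\mathcal A$. Lemma 4 supplies $\dim T-O(m\ell^3)=r-O(m\ell^3)$ orthonormal zeros. Let $R$ be the projection onto their orthogonal complement. Summing the equal values identifies them as $A_k\bullet(X-R)/(r-d)$. ∎

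The construction is summarized below. We make no claim about its bit complexity.

> **Algorithm 1** (decomposition for $m$ matrices).
> *Input:* $X=VV^H$ and $A_1,\dots,A_m$, such that the span $\mathcal L$ of $I$ and the matrices $\operatorname{Re}(V^HA_kV)$ satisfies Lemma 1.
> 1. Maximize $f$, form $T$, and take an orthonormal basis of the traceless part of the compression of $\mathcal L$ to $T$.
> 2. While the current dimension exceeds $s_0$, form $Q$ as in (8), find $u$ by Lemmas 2 and 3, record $x=Vu$, and pass to $u^\perp$.
> 3. Return the recorded vectors and $R=X-\sum xx^H$.

## 4 The Optimal Rank of the Remainder

The proof in [9] repeatedly rewrites a sum of two rank-one matrices, using one quaternion parameter each time. We now make all such choices simultaneously along a binary tree, following Gromov's Borsuk–Ulam argument for the waist of the sphere [8]. This produces more terms, but it removes the logarithms and shows the role of $\beta$.

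**Theorem 2.** *Let $A_1,\dots,A_m\in\mathcal H^n$ and $m\le\beta(d+1)$. Every $X\succeq0$ can be written as*
$$X=\sum_{i=1}^Nx_ix_i^H+R,\qquad R\succeq0,\quad\operatorname{rank}R\le d,$$
*with $x_i^HA_kx_i=A_k\bullet(X-R)/N$ for all $i,k$.*

*Proof.* Assume $X=I_r$ and, after adding zero matrices, $m=\beta(d+1)$. If $r\le d+1$, one term suffices. Otherwise put $h=r-d-1$ and $N=2^h$. Cohomology has coefficients in $\mathbb Z_2$.

**Step 1: a single splitting.** A *state of level $j$* is a pair $L\subseteq E\subseteq\mathbb F^{d+j+1}$ of subspaces of dimensions $1$ and $j+1$. A *splitting* consists of

- a line $K$ in the orthogonal complement of $E$ in $\mathbb F^{d+j+2}$, and
- an ordered pair of orthogonal lines with $L_+\oplus L_-=L\oplus K$.

It produces the two states $(L_\pm,E\oplus K)$ of level $j+1$.

The line $K$ ranges over $\mathbb FP^d$. Taking the difference of the projections onto $L_+$ and $L_-$ identifies the splittings with the sphere bundle of $\xi=\mathbb R\oplus\operatorname{Hom}_{\mathbb F}(K,L)$. Exchanging $L_+$ and $L_-$ is the antipodal map. The quotient is the real projective bundle $P(\xi)$, a closed connected manifold of dimension $m$.

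The total Stiefel–Whitney class of $\xi$ is $1+a$, where $a$ generates $H^\beta(\mathbb FP^d)$. Let $t\in H^1(P(\xi))$ be the class of the double cover. By the projective bundle formula [11], $H^*(P(\xi))$ is free over $H^*(\mathbb FP^d)$ on $1,t,\dots,t^\beta$, with $t^{\beta+1}=at$. Thus
$$t^m=a^dt^\beta\ne0.\tag{9}$$

**Step 2: a tree of splittings.** Fix a state of level zero at the root of a complete binary tree. Consider all choices of splittings at the nodes of depth less than $j$. The automorphisms of the tree of depth $j$ act freely on these choices, since $L_+\ne L_-$. Let $\mathcal M_j$ be the quotient. Then $\mathcal M_{j+1}\to\mathcal M_j$ is a bundle with fiber $P(\xi)^{2^j}$, so $\dim\mathcal M_h=m(N-1)$.

Assignments of vectors in $\mathbb R^m$ to the $N$ leaves, modulo constant assignments, form a vector bundle $\zeta$ over $\mathcal M_h$ of rank $m(N-1)$. It splits as $\bigoplus_{j<h}\zeta_j$. Here $\zeta_j$ records, at each node of depth $j$, the difference between the averages over its two subtrees.

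The bundle $\zeta_j$ is pulled back from $\mathcal M_{j+1}$. Its top Stiefel–Whitney class restricts to $\prod_{i=1}^{2^j}t_i^m$ on a fiber of $\mathcal M_{j+1}\to\mathcal M_j$, and this is nonzero by (9). Integrating successively along the fibers shows that the top Stiefel–Whitney class of $\zeta$ is nonzero. Hence every continuous section of $\zeta$ has a zero.

**Step 3: normalization.** Let $P_1,\dots,P_N$ be the projections onto the lines at the leaves, and put $S=\sum P_i$. Since $L\oplus K=L_+\oplus L_-$ at every node, the range of $S$ contains all the lines $L$ and $K$ in the tree. Thus $\operatorname{rank}S\ge h+1=r-d$.

Let $\theta>0$ be the $(r-d)$-th largest eigenvalue of $S$. By functional calculus, define
$$B=\max(S,\theta)^{-1/2},\qquad x_ix_i^H=BP_iB.$$
Then $R=I-\sum x_ix_i^H=I-\min(S/\theta,1)$ is positive semidefinite of rank at most $d$. The vectors $(A_k\bullet BP_iB)_k$ define a continuous section of $\zeta$. At a zero of this section they are all equal. ∎

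For $d=0$, this recovers the numbers $1,2,4$. The next result shows that the rate $1/\beta$ is optimal. It applies to decompositions of every length, and so also to Theorem 1.

**Theorem 3.** *For every $m$ and $r\ge m/\beta$, there are $A_1,\dots,A_m\in\mathcal H^r$ with the following property. If $I_r=\sum_ix_ix_i^H+R$ and each $x_i^HA_kx_i$ is independent of $i$, then*
$$\operatorname{rank}R\ge m/\beta-3\sqrt m.$$

*Proof.* We may assume the bound is positive. Let $j=\lceil\sqrt m\rceil$ and $s=\lceil m(j-1)/(\beta j)\rceil-1$, so that $\beta sj<m(j-1)$.

If $y_1,\dots,y_j\in\mathbb F^s$ are linearly independent, then the matrices $y_iy_i^H$ are linearly independent over $\mathbb R$. Equality of their inner products therefore imposes $m(j-1)$ independent linear conditions on $(A_k)\in(\mathcal H^s)^m$. The vectors have only $\beta sj$ real parameters. Hence a generic tuple admits no $j$ independent vectors with equal values.

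Extend such a tuple by zeros to $\mathbb F^r$. In any decomposition as stated, the projections of the $x_i$ onto $\mathbb F^s$ span at most $j-1$ dimensions. Compressing to $\mathbb F^s$ gives
$$\operatorname{rank}R\ge s-j+1\ge\frac m\beta-\frac m{\beta j}-j\ge\frac m\beta-3\sqrt m.\qquad∎$$

## 5 The Joint Numerical Range

For $A_1,\dots,A_m\in\mathcal H^n$, write $q(u)=(u^HA_ku)_k$. The *joint numerical range* is $\mathcal F=\{q(u):|u|=1\}$. It is convex for $m\le\beta+1$ and $n\ge3$ [2]. For larger $m$ it need not even contain the point $\bar c=(\operatorname{tr}A_k/n)_k$ [5, Remark 16].

In infinite dimensions, every interior point of the essential joint numerical range is attained on a whole orthonormal basis; see Müller and Tomilov [16]. The following is a finite-dimensional counterpart that needs no hypothesis. We include an explicit bound, which is useful for small $m$.

**Theorem 4.** *Let $d=\min\{\lfloor Cm\log^3(2m)\rfloor,\ \lfloor m(m+1)/\beta\rfloor+1\}$ and $n>d$. Then some $c\in\mathcal F$ is attained at $n-d$ orthonormal vectors, and*
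$$\bar c\in\Big(1-\frac dn\Big)c+\frac dn\operatorname{conv}\mathcal F.$$

*Proof.* The first bound is Theorem 1 with $X=I$. For the second, minimize $\sum_i|q(u_i)-c|^2$ over $c\in\mathbb R^m$ and orthonormal $u_1,\dots,u_{n-d}$. At a minimizer, the errors $\lambda_i=q(u_i)-c$ sum to zero.

Suppose they do not all vanish. Carathéodory's theorem gives a relation $\sum_{i\in K}t_i\lambda_i=0$ with $|K|\le m+1$, $t_i>0$ and $\lambda_i\ne0$. Since $\beta d>m(m+1)$, there is a unit vector $v$ orthogonal to all the $u_i$ with $\operatorname{Re}(u_i^HA_kv)=0$ for $i\in K$ and all $k$. Then
$$\sum_{i\in K}t_i\langle\lambda_i,q(v)-q(u_i)\rangle=-\sum_{i\in K}t_i|\lambda_i|^2<0.$$
Choose $i$ with a negative summand. Replacing $u_i$ by $\sqrt{1-\varepsilon}\,u_i+\sqrt\varepsilon\,v$ changes its value to $(1-\varepsilon)q(u_i)+\varepsilon q(v)$. For small $\varepsilon>0$ this lowers the objective, a contradiction.

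The inclusion follows by completing the vectors to an orthonormal basis and taking traces. ∎

## 6 S-Procedure

The $\mathcal S$-procedure certifies an implication between quadratic conditions by a positive semidefinite Lagrangian. Under strict feasibility it is lossless for $\beta$ inequality constraints [9, 17]. For many equality constraints, Lemma 3 gives a Lagrangian whose negative part is small. We write $L=L_+-L_-$ for the decomposition into positive and negative parts.

**Theorem 5.** *Let $\kappa>1$, and let $A_1,\dots,A_m\in\mathcal S^n$ be a basis of a traceless space $\mathcal A$ with $\eta(\mathcal A)\le\eta_*/\kappa^2$. Suppose $A_0\in\mathcal S^n$ satisfies $x^\top A_0x\ge0$ at every zero of $\mathcal A$. Then there is $\tau\in\mathbb R^m$ such that $L=A_0-\sum\tau_kA_k$ satisfies*
$$\operatorname{tr}L_-\le\kappa^{-1}\operatorname{tr}L_+.$$

*Proof.* Let $I\preceq Y\preceq\kappa I$ and $Y\perp\mathcal A$. By (2), Lemma 3 applies to $Y^{1/2}\mathcal AY^{1/2}$ with $Q=Y^{1/2}A_0Y^{1/2}$. It gives $A_0\bullet Y\ge0$.

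The matrix $\frac{1+\kappa}2I$ is strictly feasible for these constraints on $Y$. Lagrange duality therefore gives $\tau$ with
$$0\le\min_{I\preceq Y\preceq\kappa I}L\bullet Y=\operatorname{tr}L_+-\kappa\operatorname{tr}L_-.\qquad∎$$

## 7 Quadratically Constrained Quadratic Optimization

Consider the problem
$$\text{(QCQP)}\qquad\max\ x^HQx\quad\text{s.t.}\quad x^HA_kx\le b_k,\quad k=1,\dots,m,$$
and its semidefinite relaxation, in which $xx^H$ is replaced by $X\succeq0$. For $m\le\beta$, the decompositions of [19, 10, 9] show that every feasible $X$ is the second moment of a random feasible point. For arbitrary $m$, the corresponding statement holds up to a correction of bounded rank.

**Theorem 6.** *Let $X$ be feasible for the relaxation, and let $d=\lceil m/\beta\rceil-1$. There is a finitely supported random vector $\xi$, whose distribution does not depend on $Q$, with the following properties.*

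1. *The matrix $R=X-\mathbb E\xi\xi^H$ is positive semidefinite of rank at most $d$.*
2. *Every realization satisfies $\xi^HA_k\xi=A_k\bullet(X-R)\le b_k+d\|X\|\,\|(A_k)_-\|$. In particular, all convex constraints hold.*
3. *For every $Q$, some realization satisfies $\xi^HQ\xi\ge Q\bullet X-d\|X\|\,\|Q_+\|$.*

*Proof.* Apply Theorem 2, and let $\xi$ be uniform on the vectors $\sqrt N x_i$. This gives the first property and the equality in the second. Since $0\preceq R\preceq X$, we have $\operatorname{tr}R\le d\|X\|$, which gives the inequality. The third property follows from $\mathbb E\xi^HQ\xi=Q\bullet(X-R)$. ∎

Using Theorem 1 instead gives the same conclusions with $d=O(m\log^3(2m))$ and at most $\operatorname{rank}X$ realizations.
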